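# A Sharp Threshold for Structure-Preserving Thinning of Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a rule that does not know the parameters can delete events from a Hawkes process so that the baseline drops from $\mu$ to $p\mu$ while the branching ratio $\alpha$ is unchanged. We consider one long record of a univariate subcritical linear Hawkes process with a known bounded kernel shape. On compact parameter regions, we compute the exact limit of the minimax total variation error over all such rules. For the exponential kernel, the error vanishes for every baseline and every $p$ if and only if $\alpha\le 4/7$. Above this threshold the sparser process can carry more Fisher information than the original, and the limiting error can be arbitrarily close to one. For all bounded kernels simultaneously, the sharp threshold is $1/3$. Allowing the rule to move and insert events does not change the limit. The optimal rule comes from an existence theorem and is not claimed to be fast.

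## 1 Introduction

Fitting a point process to a long event sequence is expensive, and one remedy is to fit it to fewer events. The remedy is most convenient when the retained events follow the original model up to a known change of parameters. Every estimator, test and diagnostic for that model can then be used without modification.

Li and Ke [13] proposed independent thinning for this purpose, because it covers the whole timeline, unlike sub-interval sampling. For a linear Hawkes process they argue that retaining each event with probability $p$ acts on $(\mu,\alpha)$ through the operator $\mathcal A=\operatorname{diag}(p,1)$. As a statement about the law of the output, this is incorrect. A parent and its child both survive with probability $p^2$, whereas $\mathcal A$ requires probability $p$.

There is a natural repair. A Hawkes process is a union of independent families, and keeping each whole family with probability $p$ implements $\mathcal A$ exactly. The families are hidden, but they can be sampled given the parameters, and a long record determines the parameters accurately. One might therefore expect some data-driven rule to implement $\mathcal A$ in the limit.

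We determine exactly when this is true. For univariate subcritical processes with a known bounded kernel shape, our contributions are the following.

- We find the limiting minimax error of implementing $\mathcal A$, over all randomized rules, on any compact parameter region (Theorem 4.1). The lower bound allows arbitrary rewriting of the data. The matching upper bound uses deletions only.
- For the exponential kernel we give the full phase diagram (Theorem 5.2). Every $p$ is achievable when $\alpha\le4/7$. When $\alpha>4/7$ and the baseline is large, one can delete most of the events but cannot delete a small fraction of them.
- We show that every $p$ is achievable for every bounded kernel when $\alpha\le1/3$, and that $1/3$ is best possible (Theorem 5.3).

All proofs are in the supplementary material that follows the references.

## 2 Hawkes Processes

Throughout, $h$ is a known bounded probability density on $(0,\infty)$, extended by zero. The unknown parameter is $\theta=(\mu,\alpha)\in\Theta_0=(0,\infty)\times(0,1)$. Let $\mathcal N_T$ be the Polish space of finite counting measures on $[0,T]$. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

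**Definition 2.1** (Hawkes process). *$P_\theta$ is the law on $\mathcal N_T$ of the point process $N$ with empty past and intensity*
$$\lambda_t=\mu+\alpha\sum_{t_i<t}h(t-t_i).$$

The dependence of $P_\theta$ on $T$ is suppressed. We fix $p\in(0,1)$ and put $\mathcal A\theta=(p\mu,\alpha)$ and $Q_\theta=P_{\mathcal A\theta}$. A *region* is a nonempty compact set $\Theta\subset\Theta_0$ that equals the closure of its interior.

**Clusters.** In the representation of Hawkes and Oakes [7], immigrants arrive on $[0,T]$ at rate $\mu$. Each event has a Poisson$(\alpha)$ number of children, with independent delays of density $h$. An immigrant and its descendants form a *cluster* $C$, whose size $|C|$ has a finite exponential moment. The sum of the clusters, restricted to $[0,T]$, has law $P_\theta$.

Letting immigrants arrive on all of $\mathbb R$ gives the stationary process. Write $\lambda_\infty$ for its intensity at a fixed time, and $\Lambda=\mathbb E\lambda_\infty=\mu/(1-\alpha)$.

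**Score and information.** In the coordinates $\log\theta=(\log\mu,\log\alpha)$, the normalized score and the information per unit time are
$$S_T(\theta)=\frac1{\sqrt T}\int_0^T v_t\,[dN(t)-\lambda_t\,dt],\qquad I(\theta)=\mathbb E[\lambda_\infty v_\infty v_\infty^{\mathsf T}],$$
where $v_t=(\mu/\lambda_t,\,1-\mu/\lambda_t)^{\mathsf T}$. The central quantity of this paper is
$$J(\theta)=\mu^2\left(\mathbb E\frac1{\lambda_\infty}-\frac1\Lambda\right).\tag{1}$$

For $u\in\mathbb R^2$, put $\theta[u]=(\mu e^{u_1/\sqrt T},\alpha e^{u_2/\sqrt T})$. Given a region $\Theta$, fix a compact rectangle $\Theta_1\subset\Theta_0$ whose interior contains $\Theta\cup\mathcal A\Theta$. Let $\hat\theta$ be a measurable maximizer of the likelihood over $\Theta_1$.

**Lemma 2.2** (Local structure). *$J$ is positive and continuous, and*
$$I(\theta)=L^{\mathsf T}\operatorname{diag}(\Lambda,J(\theta))\,L,\qquad L=\begin{pmatrix}1-\alpha&\alpha\\1&-1\end{pmatrix}.\tag{2}$$
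*Let $T\to\infty$, $\theta_T\to\theta\in\Theta_0$ and $u_T\to u$. Under $P_{\theta_T}$:*

1. *$S_T(\theta_T)\Rightarrow\mathsf N(0,I(\theta))$;*
2. *$\log(dP_{\theta_T[u_T]}/dP_{\theta_T})=u^{\mathsf T}S_T(\theta_T)-\frac12u^{\mathsf T}I(\theta)u+o_P(1)$;*
3. *if $\theta$ is interior to $\Theta_1$, then $\sqrt T(\log\hat\theta-\log\theta_T)=I(\theta)^{-1}S_T(\theta_T)+o_P(1)$.*

Parts 1–3 are a locally uniform version of classical likelihood theory [16]. By (2), $1/J$ is the efficient asymptotic variance for estimating $\log(\mu/\alpha)$.

## 3 Downsampled Hawkes Processes

**Definition 3.1** (Samplers and downsamplers). *A sampler is a Markov kernel $K$ from $\mathcal N_T$ to itself. It is a downsampler if its output $M$ always satisfies $M\le N$, that is, if it only deletes events. For a region $\Theta$, define*
$$e_T(\Theta)=\inf_{K\text{ downsampler}}\ \sup_{\theta\in\Theta}\|P_\theta K-Q_\theta\|.$$
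*Define $e_T^*(\Theta)$ in the same way, with the infimum over all samplers.*

The kernel may depend on $T,p,h$ and $\Theta$, and it may inspect the entire record. The quantity $e_T^*$ is Le Cam's deficiency, and $e_T^*\le e_T$. The next lemma shows that the definition needs both more general rules than independent thinning and a nonzero error.

**Lemma 3.2** (Failure of exact preservation).

1. *If $K$ is independent $p$-thinning, then $\|P_\theta K-Q_\theta\|\to1$ as $T\to\infty$, for every $\theta\in\Theta_0$.*
2. *If $\int_0^Th>0$, no downsampler satisfies $P_\theta K=Q_\theta$ on a nonempty open set of parameters.*

**Remark.** The Hawkes example in [13] uses the identity $\mathbb E[m^{\mathcal H}(t)\mid\mathcal G]=m_p^{\mathcal G}(t)/p$ between the full and thinned kernel sums. That identity would give the thinned process the law $Q_\theta$, so it fails by part 1.

**Monotone coupling.** A Borel set $U\subset\mathcal N_T$ is *increasing* if $M\in U$ and $M\le N$ imply $N\in U$. Put
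$$\gamma(P,Q)=\sup_{U\text{ increasing}}\,[Q(U)-P(U)].$$
The order is closed, so Strassen's theorem [18, Theorem 11] gives a coupling of $N\sim P$ and $M\sim Q$ with $\Pr(M\le N)\ge1-\gamma(P,Q)$. Sample $M$ given $N$, and replace it by the empty configuration if $M\not\le N$. This defines a downsampler $K[P,Q]$ with
$$\|P\,K[P,Q]-Q\|\le\gamma(P,Q).\tag{3}$$

The following lemma is the main tool for the upper bound. It says that deletion can give the output any prescribed approximate value of the score, whatever the approximate score of the input.

**Lemma 3.3** (Domination survives conditioning). *Let $\theta_T\to\theta\in\Theta_0$. Let $Z_T,Z_T'$ be statistics such that*
$$Z_T=I(\theta)^{-1}S_T(\theta_T)+o_P(1)\quad\text{under }P_{\theta_T},$$
$$Z_T'=I(\mathcal A\theta)^{-1}S_T(\mathcal A\theta_T)+o_P(1)\quad\text{under }Q_{\theta_T}.$$
*For any fixed squares $B,B'\subset\mathbb R^2$ of positive area,*
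$$\gamma\big(P_{\theta_T}(\,\cdot\mid Z_T\in B),\ Q_{\theta_T}(\,\cdot\mid Z_T'\in B')\big)\to0.$$

**Remark.** This fails for general events of non-vanishing probability: one may condition the input to have no point in $[0,1]$ and the output to have one. The proof uses the fact that each cluster has little influence on the score.

## 4 The Minimax Error of Downsampling

Let $\Delta(\rho)=\|\mathsf N(0,\rho)-\mathsf N(0,1)\|$ for $\rho>1$, and $\Delta(\rho)=0$ for $0<\rho\le1$. Define the *local error*
$$\varepsilon_p(\mu,\alpha)=\Delta\!\left(\frac{J(p\mu,\alpha)}{J(\mu,\alpha)}\right).$$

**Theorem 4.1** (Exact minimax error). *For every bounded probability density $h$ on $(0,\infty)$, every $p\in(0,1)$ and every region $\Theta$,*
$$\lim_{T\to\infty}e_T(\Theta)=\lim_{T\to\infty}e_T^*(\Theta)=\max_{\theta\in\Theta}\varepsilon_p(\theta).$$

**Remark.** When $\theta$ is known, deleting whole clusters has error zero. When $\varepsilon_p(\theta)>0$, knowing $\theta$ to any fixed accuracy still leaves a limiting error of at least $\varepsilon_p(\theta)$.

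**An asymptotically optimal rule.** For $\delta>0$, let $\lfloor\cdot\rfloor$ denote coordinatewise rounding down to $\delta\mathbb Z^2$. For $x,y\in\delta\mathbb Z^2$, put $\theta_x=\exp(x/\sqrt T)$ coordinatewise, and
$$\xi=\sqrt T\log\hat\theta,\qquad E_x=\{\lfloor\xi\rfloor=x\},$$
$$\xi'=\sqrt T\log(\mathcal A^{-1}\hat\theta),\qquad E_y'=\{\lfloor\xi'\rfloor=y\}.$$
Define the noise covariance
$$W(\theta)=L^{-1}\operatorname{diag}\!\left(\frac{1-p}{p\Lambda},\ \Big(\frac1{J(\mathcal A\theta)}-\frac1{J(\theta)}\Big)_+\right)L^{-\mathsf T}.$$

> **Algorithm 1:** Downsampling with a prescribed estimate
>
> **Input:** A record $N$, the level $p$, a mesh $\delta$.
> **Output:** A subset $M$ of $N$.
>
> 1. Compute $x=\lfloor\xi(N)\rfloor$.
> 2. Draw $G\sim\mathsf N(0,W(\theta_x))$ and put $y=x+\lfloor G\rfloor$.
> 3. Apply $K[P_{\theta_x}(\cdot\mid E_x),\,Q_{\theta_x}(\cdot\mid E_y')]$ to $N$. If either conditional law is undefined, delete everything.

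Algorithm 1 attains the limit in Theorem 4.1 up to $O(\delta)$.

## 5 Critical Branching Ratios

By Theorem 4.1, the structure can be preserved exactly when $J(p\mu,\alpha)\le J(\mu,\alpha)$ throughout the region. We now decide when $J$ is monotone in the baseline.

**Lemma 5.1** (Representation of the information). *Fix $h$ and $\alpha$. There is an increasing bijection $\Phi$ of $[0,\infty)$, independent of $\mu$, with $\mathbb Ee^{-u\lambda_\infty}=e^{-\mu\Phi(u)}$. Its inverse $V$ has bounded continuous derivatives of orders one to three, and*
$$J(\mu,\alpha)=V''(0)+\int_0^\infty e^{-\mu v}V'''(v)\,dv,\qquad V'''\circ\Phi=\frac{3(\Phi'')^2-\Phi'\Phi'''}{(\Phi')^5}.\tag{4}$$
*If $V'''\le0$ everywhere, $J$ is nondecreasing in $\mu$. If $V'''(0)>0$, it is strictly decreasing for all large $\mu$.*

**Theorem 5.2** (Exponential kernel). *Let $h(t)=\beta e^{-\beta t}$.*

1. *If $\alpha\le4/7$, then $\varepsilon_p(\mu,\alpha)=0$ for all $\mu>0$ and $p\in(0,1)$.*
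2. *If $\alpha>4/7$, there is $\mu_*=\mu_*(\alpha,\beta)\in(0,\infty)$ with the following properties. For $\mu\le\mu_*$, the local error is zero for every $p$. For $\mu>\mu_*$, there is $p_*\in(0,\mu_*/\mu)$ such that*
$$\varepsilon_p(\mu,\alpha)=0\iff p\le p_*.$$
3. *If $p\mu\le\beta/2<\mu$, then $\varepsilon_p(\mu,\alpha)\to1$ as $\alpha\uparrow1$.*

**Example** (Halving a record). Take $\mu=\beta$ and $p=1/2$. On a small region around $(\beta,1/2)$, a single rule deletes about half of the events and produces the desired Hawkes law with vanishing error. On any region containing $(\beta,\alpha)$ with $\alpha$ close to one, every sampler has limiting worst-case error close to one.

**Theorem 5.3** (All bounded kernels). *If $\alpha\le1/3$, then $\varepsilon_p(\mu,\alpha)=0$ for every bounded $h$, every $\mu$ and every $p$. For each $\alpha\in(1/3,1)$, there is a bounded, compactly supported $h$ such that, for every $p\in(0,1)$, $\varepsilon_p(\mu,\alpha)>0$ for all sufficiently large $\mu$.*

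## 6 Related Work

**Thinning for learning.** The operator $\mathcal A$ and the goal of preserving the intensity structure come from Li and Ke [13]. Martinez Herrera and Cheysson [14] use independent thinning for cross-validation of Hawkes models. They correct the spectrum of the thinned process, whose conditional intensity is intractable. Houssineau, Jasra and Singh [9] study the loss of Fisher information under thinning and superposition. These works fix the deletion mechanism, whereas we fix the target law and optimize over mechanisms. Sampling hidden families at fitted parameters is the stochastic declustering of Zhuang, Ogata and Vere-Jones [21].

**Thinning within a family.** Neufeld et al. [15] and Dharamshi et al. [4] split an observation exactly into independent parts without knowing the parameter, and [4] identifies sufficiency as the underlying principle. We prescribe only the law of the retained part, and only asymptotically. Ball [3] and Angel, Holroyd and Soo [1] study deterministic thinning of Poisson processes with known intensities.

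**Comparison of experiments.** Gaussian shift experiments are ordered by their information matrices [6], and reduction to Gaussian limits through discretized estimators is due to Le Cam [12]. The unconstrained half of Theorem 4.1 is an application of these ideas. The scheme of moving a sufficient statistic and then resampling conditionally is also used for sample amplification by Axelrod et al. [2]. To our knowledge, attainment by deletions alone and the thresholds $4/7$ and $1/3$ are new. The value $\beta/2$ in Theorem 5.2 corresponds to the Feller boundary of the square-root diffusion limit of Jaisson and Rosenbaum [10].

**Influences.** Lemma 3.3 borrows a standard device from the theory of sharp thresholds: the Margulis–Russo formula supplies a density at which an increasing event has bounded total influence. See Friedgut [5] for the structure of such events, and Talagrand [19] for the link between influences and correlation.

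## 7 Conclusion & Discussion

For univariate linear Hawkes processes with a known bounded kernel shape, the structure preservation proposed in [13] is asymptotically achievable exactly when the target carries no more information about $\log(\mu/\alpha)$ than the input. For the exponential kernel, this can fail as soon as $\alpha>4/7$.

The lower bound also applies to any larger model containing ours, for example one with an unknown kernel shape. The upper bound is proved only for the two-parameter model. Algorithm 1 shows that the lower bound is exact, but it does not accelerate learning: it computes the full-data estimate and uses a non-explicit coupling. Whether a fast or online rule attains the same limit remains open.

---

# Supplementary Material

**Poisson tools.** Let $\nu$ be the intensity measure of clusters rooted in $[0,T]$. Its total mass is $\mu T$. Let $\eta$ be a Poisson process of marked clusters with intensity $\bar\nu=\nu\otimes\mathrm{Leb}_{[0,1]}$.

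Let $N^{(s)}$ be the sum of the clusters with mark at most $s$, restricted to $[0,T]$. It increases with $s$ and has law $P_{(s\mu,\alpha)}$. For a functional $F$, put
$$D_zF=F(\eta+\delta_z)-F(\eta),\qquad \|DF\|_q^q=\mathbb E\int|D_zF|^q\,\bar\nu(dz).$$

For square-integrable $F,G$ with $\|DF\|_2,\|DG\|_2<\infty$, the covariance identity [11, Chapter 20] states that
$$\operatorname{Cov}(F,G)=\int_0^1\mathbb E\int D_zF\cdot\mathsf P_rD_zG\ \bar\nu(dz)\,dr.$$
Here the Mehler operators $\mathsf P_r$ are Markov operators preserving the law of $\eta$, and hence contract every $L^q$, $q\ge1$. Hölder's inequality gives
$$\operatorname{Var}F\le\|DF\|_2^2,\qquad|\operatorname{Cov}(F,G)|\le\|DF\|_{3/2}\|DG\|_3.\tag{S1}$$

For measurable $U$, the Poisson Margulis–Russo formula [11, Chapter 19] states that
$$\frac d{ds}\Pr(N^{(s)}\in U)=\mathbb E\int\big[1_U(N^{(s)}+C|_{[0,T]})-1_U(N^{(s)})\big]\,\nu(dC).\tag{S2}$$

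Finally, let $f\ge0$ be bounded and integrable. The $k$-th cumulant of $\int f\,dN$ is nonnegative and at most
$$\int\Big(\sum_{t\in C}f(t)\Big)^k\nu(dC)\le\mu\|f\|_\infty^{k-1}\|f\|_1\,\mathbb E|C|^k.\tag{S3}$$
To see the inequality, bound $k-1$ factors by $|C|\,\|f\|_\infty$ and integrate the last over the position of the root. The same bound holds with roots on all of $\mathbb R$. The moments of $|C|$ are bounded on compact subsets of $\Theta_0$.

We write $R=\sum_{k\ge1}\alpha^kh^{*k}$.

### Proof of Lemma 2.2

*The matrix.* The variable $\lambda_\infty$ is not constant, so Jensen's inequality gives $J>0$. The distinct entries of $\lambda vv^{\mathsf T}$ are
$$\mu^2/\lambda,\qquad\mu-\mu^2/\lambda,\qquad\lambda-2\mu+\mu^2/\lambda.\tag{S4}$$
Their stationary expectations are $(1-\alpha)^2\Lambda+J$, $\ \alpha(1-\alpha)\Lambda-J$ and $\alpha^2\Lambda+J$. This is (2).

The cluster construction can be coupled monotonically in both parameters. Comparing two parameters with their coordinatewise maximum, and using the continuity of $\Lambda$, shows that the law of $\lambda_\infty$ is continuous in the $L^1$ Wasserstein distance. The functions (S4) are Lipschitz in $(\mu,\lambda)$ on $\{\lambda\ge\mu>0\}$. Hence $I$ and $J$ are continuous.

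*Part 1.* Let $g(\lambda)$ be one of the functions (S4). It is $1$-Lipschitz in $\lambda$. Adding the clusters rooted before time zero raises $\lambda_t$ to its stationary version, by an amount with mean $\mu\int_t^\infty R$. Thus $\mathbb Eg(\lambda_t)\to\mathbb Eg(\lambda_\infty)$, locally uniformly in $\theta$.

Adding one cluster changes $\int_0^Tg(\lambda_t)\,dt$ by at most $|C|$. By (S1), the variance of this integral is $O(T)$. Therefore
$$\frac1T\int_0^T\lambda_tv_tv_t^{\mathsf T}\,dt\to I(\theta)\quad\text{in }P_{\theta_T}\text{-probability}.\tag{S5}$$
The left side is the predictable variation of the score martingale, whose jumps are at most $T^{-1/2}$ in norm. The martingale central limit theorem [17] gives part 1.

*Part 2.* Write $\theta_T[u_T]$ as the coordinatewise product of $\theta_T$ and $1+\tilde u_T/\sqrt T$, where $\tilde u_T\to u$. The intensity is multiplied by $1+\tilde u_T^{\mathsf T}v_t/\sqrt T$. The log-likelihood ratio is therefore
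$$\tilde u_T^{\mathsf T}S_T(\theta_T)-\frac1{2T}\int_0^T(\tilde u_T^{\mathsf T}v_t)^2\,dN(t)+O\big(T^{-3/2}N[0,T]\big).$$
Replacing $dN$ by $\lambda_t\,dt$ in the middle term produces a martingale error of variance $O(1/T)$. Now apply (S5).

*Part 3.* The log-likelihood is concave in $\tilde u$, on domains that exhaust $\mathbb R^2$. We use the convexity lemma [8]: if concave random functions equal $u^{\mathsf T}S_T-\frac12u^{\mathsf T}Iu+o_P(1)$ pointwise, with $S_T$ tight and $I$ positive definite, then their maximizers equal $I^{-1}S_T+o_P(1)$. Passing to logarithmic coordinates changes the maximizer by $O_P(T^{-1/2})$. ∎

### Proof of Lemma 3.2

*Part 1.* Choose $b$ with $\int_0^bh>0$. Let $c_b>0$ be the expected number of unordered pairs within distance $b$ in one cluster. Let $F_T$ count all such pairs in a record. Separating pairs in different clusters from pairs in the same cluster gives
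$$\frac{\mathbb EF_T}T\to\begin{cases}p^2b\Lambda^2+p^2\mu c_b&\text{after independent thinning},\\ p^2b\Lambda^2+p\,\mu c_b&\text{under }Q_\theta.\end{cases}$$
Both processes are Poisson cluster processes. Adding a cluster changes $F_T$ by at most $|C|^2+\sum_{t\in C}N[t-b,t+b]$. By (S1) and (S3), $\operatorname{Var}F_T=O(T)$ in both cases. So $F_T/T$ has different limits in probability under the two laws.

*Part 2.* Fix $\theta$. Let $\theta'$ be complex, with each coordinate within relative distance $\epsilon$ of that of $\theta$. On configurations with $n$ points, the likelihood ratio is holomorphic in $\theta'$ and has modulus at most $e^{\epsilon\mu T+2\epsilon n}$. This bound is $P_\theta$-integrable for small $\epsilon$.

Thus $\theta\mapsto\int f\,dP_\theta$ is real analytic for every bounded $f$. An identity $P_\theta K=Q_\theta$ on an open set therefore extends to $\Theta_0$.

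Let $k(s,t)$ be the probability that $K$ keeps both points of the input $\{s,t\}$, where $s<t$. Put $\alpha=c\mu$ and let $\mu\to0$. Inputs with three or more points have probability $O(\mu^3)$. The two-point density is $\mu^2(1+ch(t-s))+O(\mu^3)$ under $P_\theta$, and $p\mu^2(p+ch(t-s))+O(\mu^3)$ under $Q_\theta$. Hence
$$k(s,t)\,(1+ch(t-s))=p\,(p+ch(t-s))\quad\text{a.e.}$$
Two values of $c$ give $k=p^2$ and $kh=ph$ almost everywhere. This contradicts $\int_0^Th>0$. ∎

### Proof of Lemma 3.3

Construct $\eta$ at the parameter $\theta_T$, and put
$$S=S_T(\theta_T)(N^{(1)}),\qquad S'=S_T(\mathcal A\theta_T)(N^{(p)}).$$
Define the events $E=\{Z_T(N^{(1)})\in B\}$ and $E'=\{Z_T'(N^{(p)})\in B'\}$. By Lemma 2.2, their probabilities have positive limits.

*Step 1: each cluster has little influence on the scores.* Dropping the index $T$ from the parameters, we have
$$\sqrt T\,S_1=\sum_i\frac\mu{\lambda_{t_i}}-\mu T,\qquad\sqrt T(S_1+S_2)=N^{(1)}[0,T]-\int_0^T\lambda_t\,dt.$$
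Adding a cluster $C$ changes the second expression by at most $|C|$. In the first, each new point contributes at most $1$, and the term of an old point $t_i$ changes by at most $\mu^{-1}\sum_{t\in C}h(t_i-t)$. Thus
$$|D_zS|\le\frac c{\sqrt T}\sum_{t\in C}(1+Y_t),\qquad Y_t=\int h(r-t)\,dN^{(1)}(r),$$
where $C$ is the cluster of $z$ and $c$ does not depend on $T$.

By (S3), $\mathbb EY_t^3$ is bounded uniformly in $t$ and $T$. Minkowski's inequality now gives
$$\|DS\|_3^3=O\big(T^{-3/2}\cdot T\,\mathbb E|C|^3\big)\to0.$$
The same argument with baseline $p\mu$ gives $\|DS'\|_3\to0$.

*Step 2: a level with bounded total influence.* Let $U_T$ be any sequence of increasing sets, and put $\varphi(s)=\Pr(N^{(s)}\in U_T)$. Since $\int_p^1\varphi'\le1$, there is $s_T\in[p,1]$ with $s_T\varphi'(s_T)\le1/\log(1/p)$.

Let $F=1\{N^{(s_T)}\in U_T\}$. The difference $D_zF$ takes values in $\{0,1\}$, and it vanishes when the mark of $z$ exceeds $s_T$. By (S2),
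$$\|DF\|_{3/2}^{3/2}=s_T\varphi'(s_T)\le\frac1{\log(1/p)}.$$

*Step 3: asymptotic independence.* For every bounded Lipschitz $f$, Steps 1 and 2 and (S1) give
$$\operatorname{Cov}\big(F,f(I(\theta)^{-1}S)\big)\to0.$$
Let $Z\sim\mathsf N(0,I(\theta)^{-1})$. The boundary of $B$ is a null set for $Z$, so
$$\mathbb E\big|1_E-f(I(\theta)^{-1}S)\big|\to\mathbb E|1_B(Z)-f(Z)|.$$
The right side can be made arbitrarily small by the choice of $f$. Hence $\operatorname{Cov}(F,1_E)\to0$, and likewise $\operatorname{Cov}(F,1_{E'})\to0$.

*Step 4: comparison.* Since $N^{(p)}\le N^{(s_T)}\le N^{(1)}$,
$$\begin{aligned}\Pr(N^{(p)}\in U_T\mid E')&\le\mathbb E[F\mid E']=\mathbb EF+o(1)\\&=\mathbb E[F\mid E]+o(1)\le\Pr(N^{(1)}\in U_T\mid E)+o(1).\end{aligned}$$
The sequence $U_T$ was arbitrary, so $\gamma\to0$. ∎

### Proof of Theorem 4.1

**Lower bound.** Fix an interior point $\theta$ of $\Theta$. Write $J=J(\theta)$ and $J'=J(\mathcal A\theta)$, and suppose that $J'>J$, since otherwise there is nothing to prove. Put $\kappa(\theta)=\log(\mu/\alpha)$ and $\hat\kappa=\kappa(\mathcal A^{-1}\hat\theta)$. For $c>0$ and $u\in\mathbb R^2$, let
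$$H_u=\{\sqrt T\,|\hat\kappa-\kappa(\theta[u])|>c\}.$$
Lemma 2.2(3), applied at $\mathcal A(\theta[u])$, together with (2), gives
$$Q_{\theta[u]}(H_u)\to\Pr\big(|\mathsf N(0,1/J')|>c\big).$$

Let $K_T$ be any samplers. Applying $\hat\kappa$ to the output of $K_T$ gives a randomized estimator of $\kappa$ in the original model. By Lemma 2.2, this model is locally asymptotically normal, and it remains so after adjoining an independent random seed. The efficient variance for $\kappa$ is $1/J$. The local asymptotic minimax theorem [20, Theorem 3.11.5], with loss $1\{|\cdot|>c\}$, states that
$$\sup_{\mathcal F\subset\mathbb R^2\text{ finite}}\ \liminf_T\ \max_{u\in\mathcal F}\,(P_{\theta[u]}K_T)(H_u)\ge\Pr\big(|\mathsf N(0,1/J)|>c\big).$$

For each $u$, the parameter $\theta[u]$ eventually lies in $\Theta$. Subtracting the two displays gives
$$\liminf_Te_T^*(\Theta)\ge\Pr\big(|\mathsf N(0,1/J)|>c\big)-\Pr\big(|\mathsf N(0,1/J')|>c\big).$$
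Choose $c$ where the two normal densities cross. The right side is then $\Delta(J'/J)$. Since $\varepsilon_p$ is continuous and interior points are dense in $\Theta$, we obtain $\liminf_Te_T^*(\Theta)\ge\max_\Theta\varepsilon_p$.

**Upper bound.** Fix $\delta\in(0,1)$, and let $K_T$ be Algorithm 1. Take sequences $T\to\infty$ and $\theta_T\in\Theta$ along which the error tends to $\limsup_T\sup_{\Theta}\|P_\theta K_T-Q_\theta\|$. Write
$$\sqrt T\log\theta_T=x_T+w_T,\qquad x_T\in\delta\mathbb Z^2,\quad w_T\in[0,\delta)^2.$$
Passing to a subsequence, assume $\theta_T\to\theta$ and $w_T\to w$. Let
$$Z\sim\mathsf N(0,I(\theta)^{-1}),\qquad Z'\sim\mathsf N(0,I(\mathcal A\theta)^{-1}),\qquad G\sim\mathsf N(0,W(\theta))$$
be independent. Below, $c$ denotes constants depending only on $h,p,\Theta$.

*Step 1: the cells.* By Lemma 2.2(3), $\xi-x_T\Rightarrow w+Z$ under $P_{\theta_T}$, and $\xi'-x_T\Rightarrow w+Z'$ under $Q_{\theta_T}$. The matrix $W$ is continuous. Both coordinates of $G$ have positive variance, because $L^{-1}(1,0)^{\mathsf T}=(1,1)^{\mathsf T}$. So cell boundaries are null sets for all three Gaussian vectors.

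Consequently, the pair $(x,y)$ drawn by the algorithm satisfies
$$(x-x_T,\ y-x_T)\Rightarrow\big(\lfloor w+Z\rfloor,\ \lfloor w+Z\rfloor+\lfloor G\rfloor\big).\tag{S6}$$
Under $Q_{\theta_T}$, we have $\lfloor\xi'\rfloor-x_T\Rightarrow\lfloor w+Z'\rfloor$. All these laws live on a fixed lattice, so both convergences hold in total variation.

*Step 2: the laws within cells.* Fix $i,j\in\delta\mathbb Z^2$, and put $x=x_T+i$ and $y=x_T+j$. Then $\theta_x\to\theta$ and $\theta_T=\theta_x[w_T-i]$. With $u=w-i$, Lemma 2.2 gives
$$\log\frac{dP_{\theta_T}}{dP_{\theta_x}}=u^{\mathsf T}I(\theta)(\xi-x)-\tfrac12u^{\mathsf T}I(\theta)u+o_P(1).$$
By Le Cam's first lemma the two sequences of laws are mutually contiguous, so the remainder is negligible under both. The probability of $E_x$ stays bounded away from zero under both.

On $E_x$, the main term oscillates by at most $c\delta|u|$. Two probability measures whose log density ratio oscillates by at most $a$ are within $a$ in total variation. Discarding a set of vanishing probability on which the remainder is not small, we obtain
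$$\limsup_T\|P_{\theta_T}(\cdot\mid E_x)-P_{\theta_x}(\cdot\mid E_x)\|\le c\delta|w-i|.$$

The same expansion holds for $Q$, with $I(\mathcal A\theta)$ and $\xi'-x$. On $E_y'$, the vector $\xi'-x$ lies in the square $j-i+[0,\delta)^2$. Hence
$$\limsup_T\|Q_{\theta_T}(\cdot\mid E_y')-Q_{\theta_x}(\cdot\mid E_y')\|\le c\delta|w-i|.$$

Apply Lemma 3.3 at the parameters $\theta_x$, with $Z_T=\xi-x$ and $Z_T'=\xi'-x$. By (3), the kernel in line 3 of the algorithm maps $P_{\theta_x}(\cdot\mid E_x)$ to within $o(1)$ of $Q_{\theta_x}(\cdot\mid E_y')$.

Given $x$, the choice of $y$ is independent of $N$. So, given $(x,y)$, the input has law $P_{\theta_T}(\cdot\mid E_x)$. The conditional law of the output is therefore within $2c\delta|w-i|+o(1)$ of $Q_{\theta_T}(\cdot\mid E_y')$.

*Step 3: summation.* The target $Q_{\theta_T}$ is the mixture of the laws $Q_{\theta_T}(\cdot\mid E_y')$ with weights $Q_{\theta_T}(E_y')$. By (S6), finitely many pairs $(i,j)$ carry all but an arbitrarily small part of the mass. Steps 1 and 2 thus give
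$$\begin{aligned}\lim_T\|P_{\theta_T}K_T-Q_{\theta_T}\|\le{}&2c\delta\,\mathbb E\big|w-\lfloor w+Z\rfloor\big|\\&+\big\|\mathcal L(\lfloor w+Z\rfloor+\lfloor G\rfloor)-\mathcal L(\lfloor w+Z'\rfloor)\big\|,\end{aligned}$$
where $\mathcal L$ denotes the law.

The first term is $O(\delta)$. Since $\lfloor w+Z\rfloor+\lfloor G\rfloor=\lfloor w+Z+\lfloor G\rfloor\rfloor$, the second is at most $\|\mathcal L(Z+\lfloor G\rfloor)-\mathcal L(Z')\|$. Given $G$, replacing $\lfloor G\rfloor$ by $G$ shifts a nondegenerate Gaussian by at most $\sqrt2\,\delta$, which costs a further $O(\delta)$.

The matrix $L$ is the same at $\theta$ and $\mathcal A\theta$. With $J=J(\theta)$ and $J'=J(\mathcal A\theta)$, the vectors $L(Z+G)$ and $LZ'$ have covariances
$$\operatorname{diag}\Big(\frac1{p\Lambda},\ \max\Big\{\frac1J,\frac1{J'}\Big\}\Big)\quad\text{and}\quad\operatorname{diag}\Big(\frac1{p\Lambda},\ \frac1{J'}\Big).$$
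The distance between their laws is exactly $\Delta(J'/J)$. Therefore $\limsup_Te_T(\Theta)\le\max_\Theta\varepsilon_p+c\delta$. Let $\delta\to0$ and use $e_T^*\le e_T$. ∎

### Proof of Lemma 5.1

For a cluster rooted at $0$, put $X_t=\alpha\sum_{s\in C}h(t-s)$. The Laplace functional of the Poisson process of clusters gives $\mathbb Ee^{-u\lambda_\infty}=e^{-\mu\Phi(u)}$, with
$$\Phi(u)=u+\int_0^\infty\mathbb E[1-e^{-uX_t}]\,dt.\tag{S7}$$
By (S3), $\int\mathbb EX_t^k\,dt<\infty$ for all $k\ge1$. So each derivative of $\Phi$ is bounded and continuous on $[0,\infty)$, and
$$1\le\Phi'\le\Phi'(0)=\frac1{1-\alpha}.$$
Differentiating the inverse gives the formula for $V'''$ and the stated boundedness.

Substituting $v=\Phi(u)$ and integrating by parts twice,
$$\begin{aligned}\mathbb E\frac1{\lambda_\infty}&=\int_0^\infty e^{-\mu v}V'(v)\,dv\\&=\frac{1-\alpha}\mu+\frac{V''(0)}{\mu^2}+\frac1{\mu^2}\int_0^\infty e^{-\mu v}V'''(v)\,dv.\end{aligned}$$
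The first term is $1/\Lambda$, which proves (4). It follows that
$$\partial_\mu J=-\int_0^\infty ve^{-\mu v}V'''(v)\,dv,\qquad\lim_{\mu\to\infty}\mu^2\,\partial_\mu J=-V'''(0).\tag{S8}$$
Both monotonicity claims follow. ∎

### Proof of Theorem 5.2

Rescaling time gives $J_\beta(\mu,\alpha)=\beta J_1(\mu/\beta,\alpha)$, so we take $\beta=1$.

The process $Y=\lambda-\mu$ decays exponentially at rate one and jumps by $\alpha$ at rate $\mu+Y$. Stationarity of $\mathbb Ee^{-uY}$ gives
$$u\,\mathbb E[Ye^{-uY}]=(1-e^{-\alpha u})\,\mathbb E[(\mu+Y)e^{-uY}].$$
Dividing by $\mu\,\mathbb Ee^{-uY}$, we get $u(\Phi'-1)=(1-e^{-\alpha u})\Phi'$. With $b_k(x)=\int_0^1s^ke^{-xs}\,ds$, this reads
$$V'(\Phi(u))=\frac1{\Phi'(u)}=1-\alpha b_0(\alpha u).\tag{S9}$$

We have $b_k'=-b_{k+1}$ and $d/dv=(1-\alpha b_0)\,d/du$. Differentiating twice, with every function on the right evaluated at $\alpha u$, gives
$$V''(\Phi(u))=\alpha^2b_1(1-\alpha b_0),$$
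$$V'''(\Phi(u))=\alpha^3b_2(1-\alpha b_0)(\alpha g-1),\qquad g=b_0+\frac{b_1^2}{b_2}.\tag{S10}$$

We claim that $g$ decreases strictly from $7/4$ to $0$. Since $b_k(0)=1/(k+1)$, we have $g(0)=7/4$. By Cauchy–Schwarz, $g\le2b_0$, which tends to $0$. For $x>0$,
$$\frac{b_k(x)}{k!}=x^{-k-1}\Pr(\operatorname{Poisson}(x)>k).$$
Tail sums of a log-concave sequence are log-concave, so $b_1b_3/6\le b_2^2/4$. Hence
$$g'=-b_1\Big(3-\frac{b_1b_3}{b_2^2}\Big)\le-\frac32\,b_1<0,$$
which proves the claim.

*Part 1.* If $\alpha\le4/7$, then $\alpha g\le1$, so $V'''\le0$ by (S10). Lemma 5.1 applies.

*Part 2.* If $\alpha>4/7$, there is $v_0>0$ such that $V'''>0$ on $[0,v_0)$ and $V'''<0$ on $(v_0,\infty)$. By (S8),
$$\frac d{d\mu}\big(e^{\mu v_0}\,\partial_\mu J\big)=\int_0^\infty v(v-v_0)e^{-\mu(v-v_0)}V'''(v)\,dv<0.$$
So $\partial_\mu J$ has at most one zero, where it passes from positive to negative. It is negative for large $\mu$, by (S8). It is positive somewhere, because (1) and $\lambda_\infty\ge\mu$ give $0<J\le\alpha\mu$.

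Thus $J$ increases strictly from $0$ on $(0,\mu_*]$ and decreases strictly on $[\mu_*,\infty)$, for some $\mu_*\in(0,\infty)$. This settles the case $\mu\le\mu_*$. For $\mu>\mu_*$, there is a unique $\mu_-\in(0,\mu_*)$ with $J(\mu_-,\alpha)=J(\mu,\alpha)$. For $p<1$, we have $J(p\mu,\alpha)\le J(\mu,\alpha)$ exactly when $p\mu\le\mu_-$. Take $p_*=\mu_-/\mu$.

*Part 3.* Put $a=1-\alpha$. By (S9),
$$\Phi(aw)=\int_0^w\frac{a\,dy}{a+\alpha\,(1-b_0(\alpha ay))}.$$
We have $1-b_0(x)\le x/2$, and $1-b_0(x)\sim x/2$ as $x\to0$. Hence $\Phi(aw)\ge2\log(1+w/2)$, and $\Phi(aw)$ converges to this bound as $a\to0$.

Use dominated convergence when $\mu>1/2$, and Fatou's lemma otherwise. This gives
$$\frac{J(\mu,\alpha)}a=\mu^2\int_0^\infty e^{-\mu\Phi(aw)}\,dw-\mu\ \longrightarrow\ \begin{cases}\mu/(2\mu-1),&\mu>1/2,\\ \infty,&\mu\le1/2.\end{cases}$$
If $p\mu\le1/2<\mu$, then $J(p\mu,\alpha)/J(\mu,\alpha)\to\infty$. Finally, $\Delta(\rho)\to1$ as $\rho\to\infty$. ∎

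### Proof of Theorem 5.3

*Sufficiency.* By (S7) and Cauchy–Schwarz, $(\Phi'')^2\le(\Phi'-1)\Phi'''$. If $\alpha\le1/3$, then $\Phi'\le3/2$, so $3(\Phi'-1)\le\Phi'$. Therefore $3(\Phi'')^2\le\Phi'\Phi'''$, and Lemma 5.1 applies.

*Sharpness.* Let $m_k(t)=\mathbb EX_t^k$, so that $m_1=R$. The variable $X_t$ equals $\alpha h(t)$ plus a Poisson sum of the contributions of the subclusters of the root's children. Its $k$-th cumulant is thus $\alpha(h*m_k)(t)$ for $k\ge2$. It follows that
$$m_2=R^2+\alpha h*m_2,\qquad m_3=R^3+3R\cdot(\alpha h*m_2)+\alpha h*m_3,$$
where powers of $R$ are pointwise.

The unique integrable solution of the first equation is $m_2=R^2+R*R^2$. Integrating both equations and using (S7),
$$-\Phi''(0)=\frac{\int R^2}{1-\alpha},\qquad\Phi'''(0)=\frac{\int R^3+3\int R\cdot(R*R^2)}{1-\alpha}.$$
By (4), $V'''(0)>0$ if and only if
$$3\Big(\int R^2\Big)^2>\int R^3+3\int R\cdot(R*R^2).\tag{S11}$$

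For $n\ge2$, let $h$ be the indicator of $\bigcup_{j=1}^n[2^j,\,2^j+1/n]$. This is a probability density. The sums $2^i+2^j$ with $i\le j$ are distinct even integers, so $\|h*h\|_\infty\le2/n$. Hence $\|h^{*k}\|_\infty\le2/n$ for every $k\ge2$.

For fixed $\alpha$, both $\|R-\alpha h\|_\infty$ and $\|R*R\|_\infty$ are therefore $O(1/n)$, while $\|R\|_1$ and $\|R\|_\infty$ stay bounded. As $n\to\infty$,
$$\int R^2\to\alpha^2,\qquad\int R^3\to\alpha^3,$$
$$\int R\cdot(R*R^2)\le\|R\|_1\|R\|_\infty\|R*R\|_\infty\to0.$$
If $\alpha>1/3$, then $3\alpha^4>\alpha^3$, so (S11) holds for large $n$. By Lemma 5.1, $J$ is then strictly decreasing on some half-line $[\mu_0,\infty)$. Thus $\varepsilon_p(\mu,\alpha)>0$ whenever $p\mu\ge\mu_0$. ∎
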